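# Sharp Conditions on Gradient Memory for Hybrid and Long-Memory Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent optimizers let a gradient act long after it was computed. For smooth convex objectives, Xu et al. (2026) obtained an $O(T^{-1/2})$ rate for such methods when the deviations of the cumulative gradient weights are square summable. They applied this result to Hybrid Momentum (HyM). We prove a theorem that contains theirs, and we determine exactly when this rate holds in two families of methods.

For HyM with decay $\mu$ and mixing weight $\beta$, we obtain the bound $O\big(LR^2/((1-\mu)T)+\varsigma R/\sqrt T\big)$, uniformly in $\beta$. The rate $T^{-1/2}$ is attainable if and only if $(1-\mu)^{-1}=O(\sqrt T)$.

For summable momentum weights that decrease with the lag, the rate holds under every interpolation rule if and only if the weight beyond lag $n$ is $O(n^{-1/3})$. With a fixed interpolation weight below one, a separate argument shows that no condition on this tail is needed.

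## 1 Introduction

A momentum method spreads the effect of each stochastic gradient over later iterations. With an exponential moving average (EMA), this effect is delivered within a bounded time. HyM and methods with slowly decaying weights have no such timescale, which raises the question of how much memory is compatible with the convergence rate of SGD.

Xu et al. (2026) study this question through the recurrence

$$
v_t=v_1-\eta\sum_{k<t}K_{t,k}\,g_k,\qquad x_t=\frac1t\sum_{i=1}^t v_i,\qquad y_t=(1-\zeta_t)v_t+\zeta_t x_t. \tag{1}
$$

Here $g_k$ is a stochastic gradient at $y_k$, the cumulative weights $K_{t,k}$ are deterministic, and $\zeta_t\in[0,1]$ may depend on the past. Their main theorem assumes $\sup_t\sum_{k<t}(K_{t,k}-\Gamma)^2\le C_E$ for some $\Gamma>0$ and concludes that $x_T$ has error $O(T^{-1/2})$. Their bound for HyM remains of order $T^{-1/2}$ with exact gradients, and it diverges as either momentum parameter tends to one.

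We replace square summability by a one-sided inequality for the quadratic form of the weights. This lets slowly varying deviations be controlled by partial sums of gradients, in which cancellation occurs. For HyM, the resulting optimization term decays as $1/T$ and does not depend on the mixing weight. For weights with a power-law tail, the required exponent falls from $1/2$ to $1/3$. Lower bounds show that, in both families, the new theorem covers every case in which the $T^{-1/2}$ guarantee is true. Finally, we show that the tail condition disappears when $\zeta_t$ is a constant below one, as it typically is in Schedule-Free training.

**Notation.** Norms are Euclidean unless marked, and $f^*=f(x^*)$. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. A sequence is predictable if its $t$-th term is determined before $g_t$ is drawn.

## 2 Related work

The recurrence (1) with $K_{t,k}=1$ and constant $\zeta_t$ is Schedule-Free SGD (Defazio et al., 2024). The closest work is Xu et al. (2026), who introduced the general weights and HyM. We use their online-to-batch inequality (Lemma A.1 below) and their treatment of the correlation between past noise and later gradients. They also give a finite-horizon refinement. With the total weight as the reference value $\Gamma$, that refinement permits steps of order $T^{-1/2}$ for a tail $n^{-p}$ only when $p\ge1/2$.

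For a single EMA with decay $\mu$, Ghadimi et al. (2015) and Wang and Yurtsever (2026) obtain an optimization term of order $1/((1-\mu)T)$, the latter also with noise. We reach this order for HyM despite its growing history. Danilova (2022) treats finitely many EMAs, and Orvieto et al. (2019) study polynomial forgetting with weights that change over time. Accelerated methods have a smaller optimization term (Lan, 2012), but they prescribe the weights, whereas here the weights are given.

Long memory resembles delay. Stich and Karimireddy (2020) show that a bounded delay affects only the optimization term. Attia et al. (2024) replace the maximal delay by a quantile, using mini-batching and discarding stale gradients. Our Theorem 4 also needs no moment of the lag, although the method keeps all old contributions.

Several of our tools are classical. Lessard et al. (2016) certify convergence through quadratic inequalities. Summing convexity inequalities against shifted iterates is an idea found in Zames and Falb (1968) and, for SGD, in Shamir and Zhang (2013). The expansion of a convex sequence in triangular kernels underlies the criterion of Pólya (1949).

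## 3 The Momentum Methods

### 3.1 Hybrid Momentum (HyM)

For $\mu\in(0,1)$ and $\beta\in[0,1)$, put $\tau=(1-\mu)^{-1}$, $\lambda=1-\beta$ and $q_t=\tau(1-\mu^t)$. With its two momentum states unrolled, HyM starts from $x_0=y_1$ and performs

$$
y_{t+1}=y_t-\eta\sum_{k\le t}\omega_{t,k}g_k,\qquad
\omega_{t,k}=\frac kt\Big(\frac{\beta q_t}{t}+\lambda\mu^{t-k}\Big),\qquad
x_t=x_{t-1}+\frac{y_t-x_{t-1}}{1+\lambda(t-1)}. \tag{2}
$$

Setting $v_t=tx_t-(t-1)x_{t-1}$ puts it in the form (1) with $\zeta_t=\beta$.

### 3.2 Momentum with decreasing lag weights

*Decreasing lag weights* are numbers $w_0\ge w_1\ge\dots\ge0$ with $\sum_j w_j=1$. The normalization only rescales $\eta$. The update $v_{t+1}=v_t-\eta\sum_{j<t}w_jg_{t-j}$ has the form (1) with

$$
K_{t,k}=K_{t-k},\qquad K_n=\sum_{j<n}w_j .
$$

This family includes heavy-ball momentum, finite or infinite mixtures of EMAs, and power-law memory. The condition of Xu et al. becomes $\sum_n(1-K_n)^2<\infty$. We use the averaged tail

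$$
\epsilon_m=\frac1m\sum_{j=1}^m(1-K_j)=\sum_{j\ge0}w_j\min\{j/m,1\},
$$

which decreases to zero for every member of the family.

## 4 Why the Interpolation Weight Matters

The following informal calculation is not used in the proofs. Take $\zeta_t=1$, $\eta\asymp T^{-1/2}$ and a quadratic objective. Near time $T$, the iterates oscillate at frequency $\omega\asymp\sqrt{\eta/T}\asymp T^{-3/4}$, and averaging damps them at rate $1/T$. A tail $1-K_n\asymp n^{-p}$ delays the restoring force by a phase of order $\omega^p$, which adds energy at rate $\omega^{1+p}$. The two rates balance at $p=1/3$.

When $\zeta_t=\beta<1$, the query point responds directly to $v_t$. This supplies much stronger damping, so slower tails can be tolerated.

## 5 Convergence Analysis

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. The point $v_1$ is deterministic and lies within distance $R$ of a minimizer $x^*$.

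**Assumption 2.** Given the past, $g_t$ has mean $\nabla f(y_t)$ and variance at most $\varsigma^2$. The coefficients $\zeta_t\in[0,1]$ are predictable.

Both assumptions are in force throughout. The mini-batch oracle of Xu et al. satisfies the second with $\varsigma=\sigma/\sqrt B$.

**Theorem 1.** *Let $\Gamma,\chi>0$ and $\nu,\mathcal E,\rho_1,\dots,\rho_{T-1}\ge0$, and put $V=\sum_s\rho_s$. Suppose that for each $t\le T$ there is a symmetric $t\times t$ matrix $M_t$ with nonnegative diagonal such that*

$$
\lambda_{\max}(M_t)\le\chi,\qquad \operatorname{tr}M_t\le\nu T,\qquad \sum_{k<s}(M_t)_{s,k}^2\le\mathcal ET,
$$

*and such that every $a\in\mathbb R^t$, with $A_s=a_1+\dots+a_s$, satisfies*

$$
2\sum_{k<s\le t}K_{s,k}a_sa_k+a^\top M_ta\ \ge\ \Gamma\Big(A_t^2-\sum_{s<t}\rho_sA_s^2\Big). \tag{3}
$$

*Then, for $0<\eta\le1/(2L\chi)$, the recurrence (1) satisfies*

$$
\mathbb Ef(x_T)-f^*\le(2e^{2V}-1)\Big(\frac{R^2}{2\eta\Gamma T}+\frac{\eta\nu\varsigma^2}2+L\eta^2\mathcal E\varsigma^2\Big).
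$$

To recover Theorem 1 of Xu et al., let $E_t=(K_{s,k}-\Gamma)_{k<s\le t}$ and $M_t=\Gamma I-E_t-E_t^\top$. Then (3) is an equality with $V=0$. We may take $\nu=\Gamma$, $\mathcal E=C_E$ and $\chi=\Gamma+2\sqrt{C_ET}$. This gives their bound, with its last term halved, for all of their step sizes. The further applications rely on $V>0$.

Fix $L,R,\varsigma>0$. A method *attains the square-root rate* if there are step sizes $\eta_T>0$ for which the supremum of $\mathbb Ef(x_T)-f^*$ over all admissible problems is $O(T^{-1/2})$. No method achieves a better order (Nemirovski and Yudin, 1983).

**Theorem 2 (HyM).**

*(i) For each $\theta\in(0,1]$ there is a constant $C_\theta$, depending only on $\theta$, with the following property. For all $\mu,\beta,T$ and $\gamma:=\eta\tau\le1/(C_\theta L\tau)$,*

$$
\mathbb Ef(x_T)-f^*\le(1+\theta)\Big(\frac{R^2}{2\gamma T}+\frac{\gamma\varsigma^2}2\Big)+C_\theta\gamma\varsigma^2\min\Big\{1,\frac\tau T\Big\}.
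$$

*In particular, $\gamma=\min\{1/(C_1L\tau),\,R/(\varsigma\sqrt T)\}$ gives, with an absolute constant $C$,*

$$
\mathbb Ef(x_T)-f^*\le C\Big(\frac{\tau LR^2}T+\frac{\varsigma R}{\sqrt T}\Big). \tag{4}
$$

*(ii) For arbitrary sequences $\mu_T$ and $\beta_T$, HyM attains the square-root rate if and only if $(1-\mu_T)^{-1}=O(\sqrt T)$.*

The explicit HyM bound of Xu et al. is at least $2(\beta+\mu)\tau LR^2/((1-\beta)\sqrt T)$, even when $\varsigma=0$. For $\mu\ge1/2$, the first term of (4) is smaller by a factor of order $\sqrt T/(1-\beta)$. Part (i) also gives $(1+o(1))\varsigma R/\sqrt T$ whenever $\tau=o(\sqrt T)$, however fast $\beta$ approaches one.

**Theorem 3 (arbitrary interpolation).** *For fixed decreasing lag weights, the following are equivalent.*

*(a) $1-K_n=O(n^{-1/3})$.*

*(b) The square-root rate is attained uniformly over all predictable $\zeta_t\in[0,1]$.*

*(c) The square-root rate is attained with $\zeta_t\equiv1$.*

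Statement (b) is the guarantee that Xu et al. derive from square summability. Within this family, (a) is therefore the weakest possible hypothesis for it.

**Theorem 4 (fixed interpolation).** *Consider decreasing lag weights and $\zeta_t\equiv\beta\in[0,1)$. Let $\theta\in(0,1]$, and choose $m\ge1$ with $\epsilon_m\le\theta(1-\beta)^2/3000$. For every $T$ and $0<\eta\le\theta/(4Lm)$,*

$$
\mathbb Ef(x_T)-f^*\le(1+\theta)^2\Big(\frac{R^2}{2\eta T}+\frac{\eta\varsigma^2}2\Big).
$$

Such an $m$ always exists and does not depend on $T$. Every summable nonincreasing weight sequence thus gives $O(mLR^2/T+\varsigma R/\sqrt T)$, and asymptotically $(1+o(1))\varsigma R/\sqrt T$. This includes $w_j\propto1/((j+2)\log^2(j+2))$, whose lag has no finite moment of any positive order.

## 6 Conclusion

Square summability is stronger than the $T^{-1/2}$ rate requires. For HyM, only the timescale of the fast state matters, and its threshold is $\sqrt T$. For decreasing lag weights, the threshold is the tail $n^{-1/3}$ under arbitrary interpolation, while summability suffices under fixed interpolation below one.

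Our lower bounds concern the attainability of $T^{-1/2}$. We do not claim that the optimization terms have the best dependence on $\tau$ or $m$. Orthogonalized updates such as HyMUON are not covered.

# Appendix

Appendix A proves Theorem 1, and Appendix B proves Theorem 2(i). Appendix C proves the upper bounds for lag weights. Appendix D contains the lower bounds.

## A Convergence from a one-sided inequality

Write $h_t=\nabla f(y_t)$, $\xi_t=g_t-h_t$ and $G_t=\sum_{s\le t}g_s$. Define

$$
\Psi_t=t\big(\mathbb Ef(x_t)-f^*\big),\qquad Q_t=\sum_{s\le t}\mathbb E\|h_s\|^2,\qquad \mathcal R_t=\sum_{s\le t}\mathbb E\langle g_s,v_s-x^*\rangle .
$$

All second moments are finite, by induction and smoothness.

### A.1 The averaged iterate

**Lemma A.1** (Xu et al., 2026, Lemma C.1). *For every $t$, $\ \Psi_t+Q_t/(2L)\le\mathcal R_t$.*

*Proof.* Let $D(u)=f(u)-f(y_s)-\langle h_s,u-y_s\rangle$. Since $v_s=sx_s-(s-1)x_{s-1}$,

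$$
\langle h_s,v_s-x^*\rangle=sf(x_s)-(s-1)f(x_{s-1})-f^*+D(x^*)+(s-1)D(x_{s-1})-sD(x_s).
$$

The point $x_s$ is a convex combination of $y_s$ and $x_{s-1}$, with weight at most $(s-1)/s$ on the latter. Since $D$ is convex and nonnegative with $D(y_s)=0$, we have $sD(x_s)\le(s-1)D(x_{s-1})$. Smoothness and convexity give $D(x^*)\ge\|h_s\|^2/(2L)$. Sum over $s$ and take expectations. ∎

### A.2 Proof of Theorem 1

Applying (3) to each coordinate of $g_1,\dots,g_t$ gives

$$
\mathcal R_t\le\mathbb E\langle G_t,v_1-x^*\rangle-\frac{\eta\Gamma}2\Big(\mathbb E\|G_t\|^2-\sum_{s<t}\rho_s\mathbb E\|G_s\|^2\Big)+\frac\eta2\sum_{s,k}(M_t)_{s,k}\mathbb E\langle g_s,g_k\rangle .
$$

The noises are orthogonal in $L^2$, and $\mathbb E\langle h_s,\xi_k\rangle=0$ for $k\ge s$. By Cauchy–Schwarz, the step size condition and Young's inequality, the last term is at most

$$
\frac\eta2\Big(\chi Q_t+2\varsigma\sqrt{\mathcal ETQ_t}+\nu T\varsigma^2\Big)\le\frac{Q_t}{2L}+N,\qquad N:=T\Big(\frac{\eta\nu\varsigma^2}2+L\eta^2\mathcal E\varsigma^2\Big).
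$$

Put $D_0=R^2/(2\eta\Gamma)$, $z_t=\frac{\eta\Gamma}2\mathbb E\|G_t\|^2$ and $S_t=\sum_{s<t}\rho_sz_s$. Lemma A.1 yields

$$
0\le\Psi_t\le2\sqrt{D_0z_t}-z_t+N+S_t .
$$

Since $2\sqrt{D_0z_t}\le2D_0+z_t/2$, we get $z_t\le2(2D_0+N+S_t)$. The quantity $2D_0+N+S_t$ therefore grows by a factor of at most $1+2\rho_t$ at step $t$. Hence $S_T\le(e^{2V}-1)(2D_0+N)$, and

$$
\Psi_T\le D_0+N+S_T\le(2e^{2V}-1)(D_0+N).\qquad∎
$$

## B Cumulative gradient weights of HyM

Each gradient receives its own reference weight $\Gamma_k=\sum_{i\ge k}\omega_{i,k}$. Put $c_k=\Gamma_{k+1}-\Gamma_k$, and let $E$ be the strictly lower triangular matrix $(K_{t,k}-\Gamma_k)_{k<t\le T}$.

### B.1 Reference weights

**Lemma B.1.** *We have $0\le\Gamma_k\le\tau(1+1/k)$ and $\Gamma_k\to\tau$. For $n\ge1$, $\ \sum_{k\ge n}|c_k|\le2\tau\min\{1,\tau/n\}$.*

*Proof.* Write $\Gamma_k=\beta I_k+\lambda I_k'+\beta J_k$, where

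$$
I_k=\sum_{i\ge k}\frac{kq_i}{i(i+1)},\qquad I'_k=\sum_{j\ge0}\frac{k\mu^j}{k+j},\qquad J_k=\sum_{i\ge k}\frac{kq_i}{i^2(i+1)} .
$$

The number $I_k$ is an average of the increasing sequence $(q_i)_{i\ge k}$, and $I_k=(q_k+kI_{k+1})/(k+1)\le I_{k+1}$. Thus $0\le\tau-I_k\le\tau\mu^k\le\tau^2/k$. The sequence $I'_k$ also increases, and $0\le\tau-I_k'\le k^{-1}\sum_jj\mu^j\le\tau^2/k$. Both are nonnegative, so each has variation at most $\tau\min\{1,\tau/n\}$ on $[n,\infty)$.

Finally, $0\le J_k\le\tau/k$, and

$$
J_{k+1}-J_k=\sum_{i>k}\frac{q_i}{i^2(i+1)}-\frac{q_k}{k(k+1)}
$$

is a difference of two numbers in $[0,\tau/(k(k+1))]$. Its absolute values sum to at most $\tau/n$ over $k\ge n$. Since $\tau\ge1$, the claim follows. ∎

### B.2 Deviations uniformly in the mixing weight

**Lemma B.2.** *We have $\|E\|_{\rm op}\le15\tau^2$ and $\|E\|_F^2\le100\tau^3T$.*

*Proof.* Let $\Omega_{t,k}=\mu^{t-k}+k/t^2$ for $k\le t\le T$, and zero otherwise. Its entries are at most $2$, its row sums at most $2\tau$, and its column sums at most $3\tau$. Hence $\|\Omega\|_{\rm op}\le3\tau$ and $\|\Omega\|_F^2\le4\tau T$.

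*Representation.* Set

$$
u_t=\sum_{k\le t}\frac ktg_k,\qquad b_t=\sum_{k\le t}\frac kt\mu^{t-k}g_k,\qquad \ell_t=u_t-\mu b_t,\qquad \ell_0=0 .
$$

Then $t\ell_t-(t-1)\ell_{t-1}=tb_t/\tau$. With $z_t=v_t-x_t$, we have $y_t=x_t+\lambda z_t$ and $x_{t+1}-x_t=z_{t+1}/t$. So (2) becomes

$$
z_{t+1}+\lambda t(z_{t+1}-z_t)=-\eta(\beta q_tu_t+\lambda tb_t).
$$

Substituting $z_{t+1}=-\eta\tau(\ell_t+r_t)$, with $r_0=0$, gives

$$
r_t+\lambda t(r_t-r_{t-1})=\phi_t:=\Big(\beta\mu-\frac\lambda\tau\Big)b_t-\beta\mu^tu_t+\frac\lambda t\ell_{t-1}.
$$

The coefficient of $g_k$ in $\phi_t$ is at most $2\Omega_{t,k}$ in absolute value.

*Stability of the remainder.* For any input $\phi$, take the inner product of this recursion with $r_t$. Use $2\langle r_t,r_t-r_{t-1}\rangle\ge\|r_t\|^2-\|r_{t-1}\|^2$ and sum over $t$. This gives $(1-\lambda/2)\sum\|r_t\|^2\le\sum\langle\phi_t,r_t\rangle$, so the map $\phi\mapsto r$ has norm at most $2$.

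Let $r_{t,k}$ be the coefficient of $g_k$ in $r_t$. The operator and Frobenius norms of $(r_{t,k})$ are then at most four times those of $\Omega$.

*Deviation bound.* From $v_{t+1}=y_{t+1}+\beta z_{t+1}$, for $k\le t$,

$$
K_{t+1,k}-\Gamma_k-\beta\tau r_{t,k}=\beta\Big[\frac{\tau k}t-k\sum_{i>t}\frac{q_i}{i^2}\Big]-\Big[\frac{\beta\tau k}t\mu^{t-k+1}+\lambda\sum_{i>t}\frac ki\mu^{i-k}\Big].
$$

Since $1/(t+1)\le\sum_{i>t}i^{-2}\le1/t$, the first bracket lies in $[0,\tau k/t^2+\tau\mu^t]$. The second lies in $[0,\tau\mu^{t-k}]$. The right side is thus at most $\tau\Omega_{t,k}$ in absolute value. Each norm of $E$ is therefore at most $5\tau$ times that of $\Omega$. ∎

### B.3 Proof of Theorem 2(i)

Fix $\delta\in(0,1/8]$ and $n=\lceil\tau/\delta^2\rceil$. By Lemma B.1 and $2|A_tA_s|\le\delta A_t^2+A_s^2/\delta$,

$$
\sum_{s,k\le t}\Gamma_{\min\{s,k\}}a_sa_k=\Gamma_1A_t^2+\sum_{s<t}c_s(A_t-A_s)^2\ge(\Gamma_t-2\tau\delta)A_t^2-\frac2\delta\sum_{s<t}|c_s|A_s^2 .
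$$

For $t\ge n$, the same lemma gives $\Gamma_t\ge\tau(1-2\delta^2)$. Let $E_t$ be the leading $t\times t$ block of $E$. Define a positive semidefinite matrix $P_t$, and then $M_t$, by

$$
a^\top P_ta=\frac2\delta\sum_{s<\min\{n,t\}}|c_s|A_s^2+\tau\mathbf 1_{t<n}A_t^2,\qquad M_t=\operatorname{diag}(\Gamma_1,\dots,\Gamma_t)-E_t-E_t^\top+P_t .
$$

Then (3) holds with

$$
\Gamma=(1-4\delta)\tau,\qquad \rho_s=\frac{2|c_s|}{\delta\Gamma}\mathbf 1_{s\ge n},\qquad V\le\frac{4\tau\delta^2}{\delta\Gamma}\le8\delta .
$$

The operator and Frobenius norms of $P_t$ are at most $\operatorname{tr}P_t\le5\tau\min\{n,T\}/\delta$. Also $\sum_{k\le T}\Gamma_k\le\tau\big((1+\delta)T+\min\{n,T\}\big)$. Together with Lemma B.2, these bounds allow

$$
\chi=C'\tau^2,\qquad \mathcal E=C'\tau^3,\qquad \nu=\tau\big(1+\delta+C'\min\{1,\tau/T\}\big),
$$

where $C'$ depends only on $\delta$. If $C'L\tau\gamma\le\delta$, Theorem 1 applies and gives

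$$
\mathbb Ef(x_T)-f^*\le(2e^{16\delta}-1)\Big[\frac{R^2}{2(1-4\delta)\gamma T}+\frac{\gamma\varsigma^2}2\big(1+3\delta+C'\min\{1,\tau/T\}\big)\Big].
$$

Choose $\delta$ small in terms of $\theta$. ∎

## C Upper bounds for decreasing lag weights

### C.1 Decomposition into windows

For a finite scalar or vector sequence $a=(a_1,\dots,a_t)$, extended by zero, define

$$
F_n(a)=\frac1n\sum_{i\in\mathbb Z}\|a_{i+1}+\dots+a_{i+n}\|^2=\sum_{s,k}\Big(1-\frac{|s-k|}n\Big)_+\langle a_s,a_k\rangle .
$$

This form is positive semidefinite, with unit diagonal and row sums at most $n$. Writing each window as a difference of partial sums gives

$$
F_n(a)\le2\|A_t\|^2+\frac4n\sum_{s<t}\|A_s\|^2. \tag{5}
$$

**Lemma C.1.** *Let $w\ge0$ have sum one and be eventually nonincreasing. Put $\alpha_n=n(w_{n-1}-w_n)$. Then $\sum_{n\ge1}\alpha_n=1$, with absolute convergence, and*

$$
2\sum_{k<s\le t}K_{s-k}\langle a_s,a_k\rangle=\|A_t\|^2-\sum_n\alpha_nF_n(a). \tag{6}
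$$

*If $w$ is nonincreasing, then $\alpha_n\ge0$ and*

$$
\sum_{n>m}\alpha_n\le2\epsilon_m,\qquad \sum_{n\le m}n\alpha_n\le1+2m\epsilon_m,\qquad \sum_{n>m}\frac{\alpha_n}n=w_m\le\frac{2\epsilon_m}m. \tag{7}
$$

*Proof.* We have $\sum_{n\le N}\alpha_n=K_N-Nw_N\to1$, and the terms are eventually nonnegative. Since $w_j=\sum_{n>j}\alpha_n/n$, it follows that $1-K_j=\sum_n\alpha_n(1-j/n)_+$. This proves (6).

The sum $\sum_{j=1}^m(1-j/n)_+$ equals $(n-1)/2$ for $n\le m$ and is at least $m/2$ for $n>m$. This gives the first two bounds in (7). The third follows from $\epsilon_m\ge w_m\sum_{j\le m}j/m$. ∎

### C.2 Proof of (a) ⇒ (b) in Theorem 3

Take $m=\lceil T^{3/4}\rceil$, so that $\epsilon_m=O(T^{-1/4})$. Let $M_t$ be the matrix of $\sum_{n\le m}\alpha_nF_n$. Its entries lie in $[0,1]$, and its row sums are at most $\chi:=1+2m\epsilon_m=O(\sqrt T)$. We may therefore take $\nu=1$ and $\mathcal E=\chi$.

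For large $T$, (5)–(7) imply (3) with $\Gamma=1/2$ and $\rho_s=8w_m$. Then $V\le16T\epsilon_m/m=O(1)$. Theorem 1 with $\eta=\min\{1/(2L\chi),R/(\varsigma\sqrt T)\}$ proves (b). ∎

The implication (b) ⇒ (c) is immediate.

### C.3 Proof of Theorem 4

Write $\lambda=1-\beta$, $\epsilon=\epsilon_m$, $F_{n,t}=\mathbb EF_n(g_1,\dots,g_t)$ and $H_t=\sum_n\alpha_nF_{n,t}$. Define the finite quantities

$$
\Phi=\sup_{n\ge1,\,t\le T}F_{n,t},\qquad Z=\max_{t\le T}\mathbb E\|G_t\|^2,
$$

$$
S=(1+\theta^{-1})mQ_T+(1+\theta)T\varsigma^2,\qquad U=\frac{R^2}{\eta^2}+S+2\epsilon\Phi .
$$

Splitting $g=h+\xi$ shows that $F_{n,t}\le S$ for $n\le m$. By (7), $H_t\le S+2\epsilon\Phi$. By (6) and Lemma A.1,

$$
0\le\mathcal R_t=\mathbb E\langle G_t,v_1-x^*\rangle-\frac\eta2\mathbb E\|G_t\|^2+\frac\eta2H_t .
$$

Young's inequality now gives

$$
\mathcal R_t\le\eta U/2\quad(t\le T),\qquad Z\le4U. \tag{8}
$$

The main step is to prove $\Phi\le744U/\lambda^2$. If $n\le m$, then $F_{n,t}\le U$. If $t\le2n$, then (5) gives $F_{n,t}\le10Z\le40U$. We therefore fix $n>m$ and $2n<t\le T$.

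*Comparison with recent iterates.* Put $\tilde v_s=\frac1n\sum_{j=0}^{n-1}v_{s-j}$, with $v_s=v_1$ for $s\le1$. This sequence has lag weights $\tilde w_j=\frac1n\sum_{i=0}^{n-1}w_{j-i}$, where $w_j=0$ for $j<0$. Their coefficients in Lemma C.1 are $\tilde\alpha_l=\frac ln(w_{l-n}-w_l)$. With $\tilde H_t=\sum_l\tilde\alpha_lF_{l,t}$, (6) gives

$$
\sum_{s\le t}\mathbb E\langle g_s,\tilde v_s-v_s\rangle=\frac\eta2(\tilde H_t-H_t).
$$

The coefficients with $l<n$ are nonpositive and have total size $\frac1n\sum_{l<n}lw_l\le\epsilon$. The others are nonnegative and sum to at most $2$. By (5), $\tilde H_{2n}\le20Z$. Subtracting the identity at time $2n$ from the one at time $t$, we obtain

$$
\tilde H_t\le81U+\frac2{\eta n}\sum_{j=0}^{n-1}\sum_{s=2n+1}^t\mathbb E\langle g_s,v_{s-j}-v_s\rangle. \tag{9}
$$

For each $1\le j<n$, we use the decomposition

$$
\lambda(v_{s-j}-v_s)=(y_{s-j}-y_s)+\beta(x_s-x_{s-j}).
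$$

*The training iterates.* Let $\varphi_s=\mathbb Ef(y_s)-f^*\ge0$. Since $\lambda(v_s-x^*)=y_s-(\beta x_s+\lambda x^*)$, convexity gives

$$
\varphi_s\le\lambda(\mathcal R_s-\mathcal R_{s-1})+\beta\Psi_s/s .
$$

By convexity again, telescoping, and $0\le\Psi_s\le\mathcal R_s\le\eta U/2$,

$$
\sum_{s=2n+1}^t\mathbb E\langle g_s,y_{s-j}-y_s\rangle\le\sum_{s=2n+1}^t(\varphi_{s-j}-\varphi_s)\le\sum_{s=n+1}^{2n}\varphi_s\le\frac{\eta U}2 .
$$

*The averaged iterates.* Exchanging the order of summation gives

$$
\sum_{s=2n+1}^t\langle g_s,x_s-x_{s-j}\rangle=\sum_{i=n+1}^t\Big\langle x_i-x_{i-1},\sum_{s\in[i,i+j)\cap(2n,t]}g_s\Big\rangle .
$$

Both $v_i-v_1$ and $x_{i-1}-v_1$ are deterministic convex combinations of the vectors $-\eta G_k$ with $0\le k<i$. Hence $x_i-x_{i-1}=(v_i-x_{i-1})/i$ has $L^2$ norm at most $2\eta\sqrt Z/i$.

Each inner sum has $L^2$ norm at most $2\sqrt Z$, so the terms with $i\le2n$ contribute at most $4\eta Z$ in expectation. For $i>2n$, the inner sums are windows appearing in $F_{j,t}$. By Cauchy–Schwarz, these terms contribute at most

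$$
2\eta\sqrt Z\,(2n)^{-1/2}(j\Phi)^{1/2}\le\eta\sqrt{2Z\Phi}.
$$

Substituting these estimates and (8) in (9) gives

$$
\tilde H_t\le\big(114U+6\sqrt{U\Phi}\big)/\lambda. \tag{10}
$$

*Recovering a single window length.* A window of length $n$ is the difference of windows of lengths $n+i$ and $i$. Therefore $(n+i)F_{n+i,t}\ge\frac12nF_{n,t}-i\Phi$. Use this for $0\le i<n$ and drop the terms of $\tilde H_t$ with $l\ge2n$. Since $\sum_{i<n}(w_i-w_{n+i})\ge2K_n-1\ge1-2\epsilon$,

$$
\tilde H_t\ge\frac12F_{n,t}\sum_{i<n}(w_i-w_{n+i})-\frac{2\Phi}n\sum_{i<n}iw_i\ge\frac12F_{n,t}-3\epsilon\Phi .
$$

Combining this with (10) and the two easy cases, and using $\epsilon\le1/24$,

$$
\Phi\le6\epsilon\Phi+\frac{228U+12\sqrt{U\Phi}}\lambda\le\frac\Phi2+\frac{372U}{\lambda^2}.
$$

Thus $\Phi\le744U/\lambda^2$.

*Conclusion.* The choice of $m$ gives $2\epsilon\Phi\le\theta U/2$, so $U\le(1+\theta)(R^2/\eta^2+S)$. By Lemma A.1 and (8),

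$$
\Psi_T+\frac{Q_T}{2L}\le(1+\theta)^2\Big(\frac{R^2}{2\eta}+\frac{\eta T\varsigma^2}2\Big)+\frac{2\eta m}\theta Q_T .
$$

The step size condition makes the last term at most $Q_T/(2L)$. ∎

## D Necessity of the conditions

All examples are one-dimensional with $x^*=0$. Their noise is either absent or additive, independent and Gaussian with variance $\varsigma^2$. They therefore also lie in the oracle model of Xu et al.

### D.1 The order of the step size is forced

For deterministic $\zeta_t$, write $y_t=v_1-\eta\sum_{k<t}Y_{t,k}g_k$ and $x_T=v_1-\eta\sum_{k<T}X_kg_k$.

**Lemma D.1.** *Suppose that, for large $T$, all $Y_{t,k}$ and $X_k$ lie in $[0,\Lambda_T]$, and that $\sum_kX_k\ge c_0\Lambda_TT$ for a fixed $c_0\in(0,1]$. If step sizes $\eta_T$ attain the square-root rate, then $\eta_T\Lambda_T\asymp T^{-1/2}$.*

*Proof.* Drop the subscript $T$. Take $v_1=R$ and $f(x)=hx^2/2$, with $h=\min\{L,c_0/(4\eta\Lambda T)\}$. Solving the linear recurrence gives

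$$
x_T=R-\eta\sum_k\tilde X_k(hR+\xi_k),\qquad \tilde X=(I+\eta hY^\top)^{-1}X .
$$

The rows of $\eta hY^\top$ sum to at most $c_0/4$, so $\|\tilde X-X\|_\infty\le c_0\Lambda/3$. Hence $\frac23c_0\Lambda T\le\sum_k\tilde X_k\le\frac43\Lambda T$. It follows that $\mathbb Ex_T\ge2R/3$ and $\operatorname{Var}x_T\ge\frac49c_0^2\eta^2\Lambda^2T\varsigma^2$.

The error tends to zero, so eventually $h<L$. The error is then at least a constant multiple of $R^2/(\eta\Lambda T)+\eta\Lambda\varsigma^2$, which proves the claim. ∎

### D.2 Proof of Theorem 2(ii)

Sufficiency follows from (4). For necessity, suppose that the rate is attained, and put $\bar\tau=\min\{\tau,T\}$.

*Step size.* We have $Y_{t,k}=\sum_{i=k}^{t-1}\omega_{i,k}$ and $0\le\omega_{i,k}\le1$. By Lemma B.1, $Y_{t,k}\le\min\{t-k,2\tau\}\le\Lambda:=2\bar\tau$.

The point $x_T$ is a convex combination of $y_1,\dots,y_T$. The averaging coefficient in (2) is at least $1/t$, so the indices $t\le T/2$ carry total weight at most $1/2$. Consequently,

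$$
\frac12\sum_{k\le i\le T/2}\omega_{i,k}\le X_k\le\Lambda. \tag{11}
$$

Chebyshev's sum inequality gives $\sum_{k\le i}\omega_{i,k}\ge q_i/2$, and $q_i\ge\tau(1-e^{-i/\tau})\ge\min\{i,\tau\}/2$. Lemma D.1 therefore applies and yields $\eta\bar\tau\asymp T^{-1/2}$.

*Overshoot.* Suppose that $\tau/\sqrt T\to\infty$ along a subsequence. Along it, $n=\lfloor(\eta L)^{-1/2}\rfloor$ satisfies $n^2\asymp\bar\tau\sqrt T$, so $n\to\infty$ and $\bar\tau/n\to\infty$. Use exact gradients, $y_1=R$, and

$$
f'(x)=\max\{Lx,-\vartheta\},\qquad \vartheta=\frac R{\eta\Lambda T}\asymp T^{-1/2}.
$$

Since $Y_{t,k}\le t-k$ and $\eta Ln^2\le1$, induction gives $R/2\le y_t\le R$ for $t\le n$.

For $k\le n\le i\le\bar\tau/2$, we have $\omega_{i,k}\ge k\mu^i/i\ge k/(2i)$. By (11), $X_k\ge\frac k4\log\frac{\bar\tau}{2n}$ for $k\le n$. All later gradients are at least $-\vartheta$, so

$$
x_T\le R-\frac{\eta Ln^2R}{16}\log\frac{\bar\tau}{2n}+\eta\Lambda T\vartheta\ \longrightarrow\ -\infty .
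$$

Thus $\sqrt T\,(f(x_T)-f^*)=\sqrt T\,\big(\vartheta|x_T|-\vartheta^2/(2L)\big)\to\infty$, a contradiction. ∎

### D.3 Proof of (c) ⇒ (a) in Theorem 3

Constants in this proof may depend on $w$, $L$, $R$, $\varsigma$ and the constant in the assumed rate. They do not depend on $T$, which is taken large.

Let $J_n=K_1+\dots+K_n\in[nw_0,n]$. With $\zeta_t\equiv1$,

$$
y_t=x_t=v_1-\frac\eta t\sum_{k<t}J_{t-k}g_k .
$$

Lemma D.1 with $\Lambda=1$ gives $\kappa:=\eta L\asymp T^{-1/2}$.

*Response to noise.* Take $f(x)=Lx^2/2$ and $v_1=0$. Define $r_0=1$, $p_0=0$, and

$$
p_j=-\kappa\sum_{i<j}J_{j-i}r_i,\qquad r_j=\frac{p_j}{T-j}\qquad(1\le j<T).
$$

Multiply the equation for $x_{T-i}$ by $L(T-i)r_i$ and sum over $0\le i<T$. This gives

$$
LTx_T+\sum_{j\ge1}p_jLx_{T-j}=\sum_{j\ge1}p_jg_{T-j}.
$$

Hence $LTx_T=\sum_{j\ge1}p_j\xi_{T-j}$, and the assumed rate implies

$$
\sum_{j<T}p_j^2=O(T^{3/2}). \tag{12}
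$$

Extend sequences by zero to negative indices, and write $\|a\|_M^2=\sum_{0\le j\le M}a_j^2$. Let $r'$ be $r$ with $r_0$ replaced by zero. Put $A_j=\sum_{i\le j}r_i$ and $B=w*A$. Then

$$
B_j=\sum_{i\le j}K_{j+1-i}r_i,\qquad p_{j+1}-p_j=-\kappa B_j .
$$

*Bounding the partial sums.* Let $N=\lceil T^{3/4}\rceil$ and $M\le T/2$. The increments of $B_j-K_{j+1}$ form the sequence $w*r'$. Since $K_j\to1$, uniformly for $0\le l<N$,

$$
\|B_{\cdot+l}-B\|_M\le N\|r'\|_{M+N}+o(\sqrt T)\le\frac{4N}T\|p\|_{M+N}+o(\sqrt T).
$$

Also $\frac1N\sum_{l<N}B_{j+l}=(p_j-p_{j+N})/(\kappa N)$. Hence $\|B\|_M\le CT^{-1/4}\|p\|_{M+N}+o(\sqrt T)$.

Fix $n_0$ with $1-K_{n_0}\le1/4$. Splitting the convolution at lag $n_0$ gives $\|A-B\|_M\le n_0\|r\|_M+\frac12\|A\|_M$. By (12), $\|r\|_M=O(1)$. Therefore

$$
\|B\|_M\le\|A\|_M\le CT^{-1/4}\|p\|_{M+N}+o(\sqrt T)=O(\sqrt T). \tag{13}
$$

*Energy identity.* For $1\le m\le T/2$, let $H_m=\sum_n\alpha_nF_n(r_0,\dots,r_m)$. The windows containing only $r_0$ give $H_m\ge\sum_n\alpha_n/n=w_0$. By (6),

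$$
H_m=A_m^2+\frac2\kappa\sum_{j=1}^mr_j(p_j-p_{j-1})=A_m^2+\frac1\kappa\sum_{j=1}^m\frac{p_j^2-p_{j-1}^2+\kappa^2B_{j-1}^2}{T-j}.
$$

Since $1/(T-j)$ increases, summation by parts and (13) yield

$$
w_0\le H_m\le A_m^2+CT^{-1/2}p_m^2+O(\kappa).
$$

Sum this over $m\le T/8$ and apply (13). This gives $w_0T/8\le CT^{-1/2}\|p\|_{T/6}^2+o(T)$, so for some $c>0$,

$$
\|r'\|_{T/6}\ge cT^{-1/4}. \tag{14}
$$

Averaging instead over $m\in[T/4,T/2]$, and using (12) and (13), produces an index $m$ in that interval with $H_m=O(1)$. Fix this $m$.

*Lower bound on the windows.* For $1\le j\le T/4$,

$$
r_{j+1}-r_j=\frac{r_j-\kappa B_j}{T-j-1}.
$$

By (12) and (13), these differences have Euclidean norm $O(1/T)$. Let $n\le c'T^{3/4}$, with $c'>0$ sufficiently small. Keep only the windows that start at $1\le j\le T/6$, all of which lie in $[1,m]$. Comparing each with $nr_j$ and using (14),

$$
\sqrt{nF_n(r_0,\dots,r_m)}\ge n\|r'\|_{T/6}-\frac{Cn^2}T\ge\frac c2\,nT^{-1/4}.
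$$

Since $\alpha_n\ge0$ and $H_m=O(1)$, it follows that $\sum_{n\le c'T^{3/4}}n\alpha_n=O(\sqrt T)$. This holds for all large $T$, so $\sum_{n\le k}n\alpha_n=O(k^{2/3})$. Summing over dyadic blocks,

$$
1-K_k\le\sum_{n>k}\alpha_n\le\sum_{i\ge0}\frac{C(2^{i+1}k)^{2/3}}{2^ik}=O(k^{-1/3}).\qquad∎
$$
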